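\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\carre}{\hfill$\blacksquare$}
\newcommand{\SL}{\mathrm{SL}_2}
\newcommand{\PSL}{\mathrm{PSL}_2}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{pro}{Proposition}

\title{\LARGE\bf Controllability Analysis of Sparse Graphs with Prescribed Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how few control nodes a network with Laplacian dynamics needs when its degrees are prescribed and its wiring is free. We consider degree sequences of length $n$ with minimum degree at least two and bounded average degree. The answer is governed by one explicit number $\delta$, derived from the Erd\H{o}s--Gallai inequalities. If the maximum degree is $o(n)$, the optimum is $\max(\delta,0)/2+o(n)$. If $\delta\le-\varepsilon n$ for a fixed $\varepsilon>0$ and $n$ is large, the optimum is exactly one. In particular, for fixed $k\ge3$ and all large $n$ with $kn$ even, some $k$-regular graph of size $n$ is controllable from a single node. The exact result rests on a procedure that eliminates control nodes at the price of logarithmically many uncontrolled nodes each.
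\end{abstract}

\section{Introduction}

The degrees of its nodes are often the first thing known about a network. In a designed network they are also a natural constraint, since each agent supports a given number of connections. It is therefore a basic question to what extent the degrees decide controllability. For structural controllability, where the edge weights are generic, this question was raised in \cite{liu}, and the range of behaviors compatible with a degree sequence was studied in \cite{ghasemi}. For unweighted Laplacian dynamics, matching arguments no longer apply. Symmetry obstructs controllability \cite{rahmani}, but so do algebraic coincidences in asymmetric graphs \cite{classes}.

The work closest to ours falls into two groups. The first computes the eigenvectors of special graphs, such as paths, cycles, circulants, and cographs \cite{paths,circulant,cographs}. Among these, threshold graphs are notable because the answer depends on the degrees alone. Mousavi, Haeri, and Mesbahi \cite{source}, extending \cite{threshold}, showed that a connected threshold graph with $n$ nodes and $s$ distinct degrees needs exactly $n-s$ control nodes. A threshold sequence, however, has only one realization, so this formula says nothing about what rewiring can achieve.

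The second group builds controllable networks, for instance by interconnecting controllable graphs \cite{hsu} or by zero forcing \cite{forcing}. Interconnections produce special degree sequences, and a zero forcing set is never smaller than the minimum degree. Neither approach gives a single control node for a general sequence, and to our knowledge this was not known even for $k$-regular graphs of all large admissible sizes.

This paper makes two main contributions. Both concern sequences with minimum degree at least two and bounded average degree, and both are stated in terms of the number $\delta$ in (\ref{delta}). First, if the maximum degree is $o(n)$, the best realization needs $\max(\delta,0)/2+o(n)$ control nodes (Theorem~\ref{formula}). Second, if $\delta\le-n^{3/4}$, a fixed positive fraction of the degrees are at least three, and $n$ is large, then \emph{one} control node suffices (Theorem~\ref{main}). Thus the optimum passes from linear in $n$ to exactly one as $\delta/n$ changes sign. The second result is derived from a theorem on arbitrary connected graphs, which removes control nodes by inserting nodes of any chosen degree $k\ge3$ (Theorem~\ref{insert}).

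Preliminaries are collected in \S II, and the asymptotic formula is proved in \S III. In \S IV we construct regular subgraphs with adjustable frequency response, and in \S V we use them to obtain control from a single node. \S VI concludes.

\section{Notation and Preliminaries}

\emph{Notation:} We write $e_v$ for a coordinate vector, $a^+=\max(a,0)$, and $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$. A \emph{test set} is a finite set of nonzero real algebraic numbers. For sets of matrices, \emph{closed} and \emph{dense} refer to the Zariski topology over $\mathbb C$.

\emph{Graph:} Graphs are simple, undirected, and unweighted. The size of a graph is its number of nodes. The adjacency and Laplacian matrices of $G$ are $A(G)$ and $L(G)$.

\subsection{Degree Sequences}

A sequence $d=(d_1\ge\dots\ge d_n)$ of nonnegative integers is \emph{graphic} if some graph, called a \emph{realization}, has these degrees.

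\begin{pro}[\cite{eg}]\label{EG}
The sequence $d$ is graphic if and only if its sum is even and, for $1\le j\le n$,
\[
\sum_{i\le j}d_i\le j(j-1)+\sum_{i>j}\min(j,d_i).
\]
\end{pro}

We call $d$ \emph{$D$-sparse} if $d_n\ge2$ and its sum is even and at most $Dn$. For such a sequence, let
\begin{multline}\label{delta}
\delta(d)=\max_{K\ne\emptyset}\Big\{\sum_{i\in K}d_i-|K|(|K|-1)\\
-\sum_{i\notin K}\min(|K|,d_i-2)\Big\}.
\end{multline}
The maximum is attained at some $K=\{1,\dots,j\}$. The expression counts the edges that $K$ cannot place if every other node reserves two edges for use outside $K$. It is related to Kundu's theorem on realizations with a $2$-factor \cite{kundu}. By Proposition~\ref{EG}, $\delta(d)\le0$ implies that $d$ is graphic.

\subsection{Congruences and Matrix Groups}

The first result below extends Hough's minimum modulus theorem \cite{hough}.

\begin{pro}[\cite{kkl}]\label{cover}
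For every $s$ there is $N_0(s)$ with the following property. A finite collection of residue classes does not cover $\mathbb Z$ if every modulus exceeds $N_0(s)$ and occurs at most $s$ times.
\end{pro}

\begin{pro}[\cite{breuillard}]\label{tits}
There is an absolute constant $N_1$ with the following property. If a finite symmetric subset of $\SL(\mathbb R)$ generates a group that is not virtually solvable, then two products of at most $N_1$ of its elements generate a free group of rank two.
\end{pro}

The next statement is Kesten's theorem, combined with the amenability of cyclic groups.

\begin{pro}[\cite{kesten,bhv}]\label{kesten}
If the free group on $x,y$ acts on a set $\Omega$ with cyclic stabilizers, then $(x+x^{-1}+y+y^{-1})/4$ has norm at most $\sqrt3/2$ on $\ell^2(\Omega)$.
\end{pro}

We also use three standard facts \cite{borel,beardon}.
\begin{enumerate}
\item[(F1)] A nonempty closed subsemigroup of a linear algebraic group is a subgroup. Its image under an algebraic homomorphism is closed, and its identity component maps onto the identity component of the image.
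\item[(F2)] Matrices $U,V\in\SL(\mathbb R)$ generate a dense subgroup of $\SL(\mathbb C)$ if they have no common complex eigenvector and at most one of $\tr U,\tr V,\tr UV$ vanishes.
\item[(F3)] Virtually solvable subgroups of $\PSL(\mathbb R)$ are metabelian. Sufficiently high powers of two hyperbolic elements without a common fixed point generate a free group of rank two.
\end{enumerate}

\subsection{Problem Formulation}

For a graph $G$ and a set $S$ of control nodes, consider
\begin{equation}\label{dyn}
\dot x=-L(G)x+Bu,\qquad B=[e_v]_{v\in S}.
\end{equation}
We say that $S$ \emph{controls} $G$ if (\ref{dyn}) is controllable. By the Popov-Belevitch-Hautus test, this holds if and only if no eigenvector of $L(G)$ vanishes on $S$. Let $\ell(G)$ be the least size of a controlling set. For a graphic sequence $d$, we wish to find
\[
\ell_{\min}(d)=\min\{\ell(G):G\text{ realizes }d\}.
\]

\section{The Number of Control Nodes for a Degree Sequence}

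In this section, we determine $\ell_{\min}(d)$ to first order.

\begin{theo}\label{formula}
Fix $D$, and let $d$ be graphic and $D$-sparse.
\begin{enumerate}
\item[(a)] We have $\ell_{\min}(d)\le\delta(d)^+/2+O(n^{2/3})$, where the constant depends only on $D$.
\item[(b)] For each $\varepsilon>0$ there is $\alpha>0$ such that, if $d_1\le\alpha n$ and $n$ is large, then $\ell_{\min}(d)\ge\delta(d)^+/2-\varepsilon n$.
\end{enumerate}
Hence $\ell_{\min}(d)=\delta(d)^+/2+o(n)$ when $d_1=o(n)$.
\end{theo}

\emph{Proof of (a):} Write $\delta=\delta(d)$. Call the first $H=\lceil n^{2/3}\rceil$ nodes \emph{high} and the others \emph{low}. The low degrees are at most $h=\lfloor Dn/H\rfloor$, and we may assume $n$ so large that $h\le H$.

Start with $b_i=d_i$ on high nodes and $b_i=d_i-2$ on low nodes. Repeatedly increase by one a smallest entry among those with $b_i<d_i$. Stop when $b=d$, or when at least $\delta^+$ increases have been made and the sum is even. There are at most $\delta^++1$ increases.

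The resulting sequence $b$ is graphic. To see this, assume $b\ne d$ and consider the $j$th inequality of Proposition~\ref{EG} with $j\le H$. If every increase produced a value at most $j$, the increases added at least $\delta^+$ to its right side, and it follows from (\ref{delta}). Otherwise $\min(j,b_i)=\min(j,d_i)$ for all $i$, and it is inherited from $d$. For $j>H$, the $j$th largest entry is at most $j-1$, so each inequality follows from the preceding one.

Realize $b$ and delete all edges between low nodes. Each low node $i$ now lacks $r_i$ edges, where $d_i-b_i\le r_i\le h$ and $\sum r_i$ is even. If $n_j$ low nodes have $r_i=j$, then
\begin{equation}\label{count}
2n_0+n_1\le\delta^++1.
\end{equation}
If fewer than $h^2+h$ of the $r_i$ are positive, (\ref{count}) gives $\delta^+/2\ge n-O(n^{2/3})$, and (a) is trivial. Otherwise, set aside $h^2+h$ nodes with $r_i>0$.

Match the remaining nodes with $r_i=1$ in pairs. For each $j\ge2$, place on the remaining nodes with $r_i=j$ the largest Cartesian product $K_{j-1}\,\square\,C_m$, $m\ge3$, that fits, if any. This product is $j$-regular. Set aside all unused nodes with $r_i>0$ as well. There are now $O(h^2)$ nodes set aside, and their $r_i$ have even sum. These $r_i$ form a graphic sequence: for $j\le h$, the left side in Proposition~\ref{EG} is at most $h^2$ and the right side is at least $h^2$, while for $j>h$ we have $jh\le j(j-1)$. Realizing them completes a realization of $d$.

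Control the high nodes, the nodes set aside, the nodes with $r_i=0$, one node of each matched pair, and two consecutive copies of $K_{j-1}$ in each product. An eigenvector vanishing on these nodes vanishes everywhere, by the eigenvalue equation applied successively along each pair and each product. This is the zero forcing argument of \cite{forcing}. By (\ref{count}), we have used at most $\delta^+/2+O(H+h^2)$ nodes. \carre

\emph{Proof of (b):} We may assume $\delta>\varepsilon n$. Let $G$ be any realization, and let $K$ attain (\ref{delta}), with $j=|K|$. Then $\varepsilon/\alpha\le j\le\sqrt{Dn}+1$. Let $K'$ consist of $K$ and all nodes of degree above $j$, and let $I$ be its complement. We have
\[
|K'|\le\sqrt{Dn}+1+D\alpha n/\varepsilon.
\]
Each $i\in K'\setminus K$ has at most $j\le\min(j,d_i-2)+1$ neighbors in $K$. Hence at least $\delta+\sum_{i\in I}(d_i-2)-|K'|$ edges join $K$ to $I$. The induced graph $G[I]$ therefore has at most $|I|-(\delta-|K'|)/2$ edges, and so at least $(\delta-|K'|)/2$ components.

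Let $Q=2D/\varepsilon$. At most $\varepsilon n/2$ components have degree sum above $Q$ in $G$. The principal submatrices of $L(G)$ on the others fall into at most $f$ types, where $f$ depends only on $Q$.

Suppose that $|K'|+1$ components of one type contain no control node. On each, take an eigenvector of its submatrix for a common eigenvalue, extended by zero. Some nontrivial combination of these vectors also satisfies the $|K'|$ equations at the nodes of $K'$. It is an eigenvector of $L(G)$ vanishing on all control nodes. Therefore
\[
\ell(G)\ge\delta/2-\varepsilon n/2-(f+1)|K'|,
\]
which proves (b) for small $\alpha$ and large $n$. \carre

As an example, consider a connected threshold graph with a $D$-sparse sequence. It has $O(\sqrt n)$ distinct degrees, so $\ell_{\min}=n-O(\sqrt n)$ by \cite{source}. Since Proposition~\ref{EG} gives $\delta\le2n$, the bound in (a) is asymptotically exact here as well, although $d_1=n-1$.

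\section{Frequency Response of Regular Subgraphs}

Throughout this section, $k\ge3$ is fixed and $M_X=kI-A(X)$. If the nodes of an induced subgraph $X$ have degree $k$ in the whole network, then $M_X$ is the corresponding block of the Laplacian. Recall that a proper principal submatrix $M$ of the Laplacian of a connected graph is positive definite. If $M$ is also irreducible, then $(M-\lambda I)^{-1}$ is entrywise positive for $\lambda\le0$.

We use two-terminal subgraphs, called links, to build one-terminal subgraphs, called caps. Their description by transfer matrices and impedances is borrowed from circuit theory.

\subsection{Links and Their Transfer Matrices}

A \emph{link} is a connected graph $X$ with two ends $u\ne v$ of degree $k-1$, all other nodes having degree $k$. A \emph{solution} at $\lambda\in\mathbb R$ is a triple $(y,x,y')$ with
\[
(M_X-\lambda I)x=ye_u+y'e_v.
\]
Its \emph{left data} are $(x_u,y)^T$, and its \emph{right data} are $(y',x_v)^T$. The link is \emph{minimal} if, for every $\lambda$, only the zero solution has both data zero.

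The solutions form a space of dimension at least two. Since $M_X$ is symmetric, the determinant of the left data of two solutions equals that of their right data. Thus a minimal link has two possible behaviors at $\lambda$. If only the zero solution has zero left data, a matrix $T_X(\lambda)\in\SL(\mathbb Q(\lambda))$ maps left data to right data, and we call $X$ \emph{transparent}. Otherwise, the right data lie on one line, and so do the left data. We then call $X$ \emph{opaque}.

When $R=(M_X-\lambda I)^{-1}$ exists, $X$ is transparent exactly when $R_{uv}\ne0$, and then
\begin{equation}\label{transfer}
T_X=\frac1{R_{uv}}\begin{bmatrix}1&-R_{uu}\\ R_{vv}&R_{uv}^2-R_{uu}R_{vv}\end{bmatrix}.
\end{equation}
So the opaque points form a test set, $(T_X)_{12}\ne0$ for $\lambda\le0$, and $\tr T_X\to\infty$ as $\lambda\to-\infty$.

The link $XX'$ is formed by joining the end $v$ of $X$ to the end $u$ of $X'$. The right data on $X$ are then the left data on $X'$. Hence, if $X$ and $X'$ are minimal and have no common opaque point, $XX'$ is minimal. Where both are transparent, $T_{XX'}=T_{X'}T_X$.

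Our basic links are circulants with one edge removed; see \cite{circulant} for the controllability of circulants. Let $j=\lfloor k/2\rfloor$, and let $p$ be a large prime. Let $H$ be the Cayley graph of $\mathbb Z_p\times\mathbb Z_2$ with generators $\pm(i,c_i)$, $1\le i\le j$, together with $(0,1)$ if $k$ is odd. Delete the edge between $u=(0,0)$ and $v=(1,c_1)$. We define two links $U_p$ and $V_p$ in this way.
\begin{itemize}
\item For $k\ge4$, take $c=(1,0,\dots,0)$ for $U_p$ and $c=(1,1,0,\dots,0)$ for $V_p$.
\item For $k=3$, take $c_1=1$ for $U_p$ and $c_1=0$ for $V_p$.
\end{itemize}
Let $\omega$ be the number of generators with second coordinate $1$. Let $\mathcal N$ be the group of matrices $\left[\begin{smallmatrix}1+z&z\\-z&1-z\end{smallmatrix}\right]$, $z\in\mathbb C$.

\begin{lem}\label{cells}
For each test set $\Lambda$, there are a sequence of primes $p$ and a non-archimedean absolute value on the algebraic numbers with the following properties.
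\begin{enumerate}
\item[(a)] $U_p$ and $V_p$ are minimal and transparent on $\Lambda$, and all powers of $U_p$ are minimal.
\item[(b)] If $\lambda\in\Lambda$ and $(k,\lambda)\ne(3,1)$, the transfer matrices at $\lambda$ converge to matrices $U,V\in\SL(\mathbb Q(\lambda))$. These generate a dense subgroup of $\SL(\mathbb C)$, unless $k\ge4$ and $\lambda=2$, in which case $U^{-1}V\in\mathcal N\setminus\{I\}$.
\item[(c)] If $k=3$, then $T_{U_p}(1)$ and $T_{V_p}(1)$ generate a dense subgroup of $\SL(\mathbb C)$.
\end{enumerate}
\end{lem}

\emph{Proof:} \emph{Minimality.} The character $\chi=(\zeta,s)$, where $\zeta^p=1$ and $s=\pm1$, is an eigenvector of $L(H)$ with eigenvalue
\[
\lambda_\chi=k-\sum_{i=1}^j s^{c_i}(\zeta^i+\zeta^{-i})-(k-2j)s.
\]
Any $p-1$ distinct $p$th roots of unity are independent over $\mathbb Q$. For large $p$, equality of the eigenvalues of $(\zeta,s)$ and $(\zeta',s')$ therefore forces $\{\zeta^{\pm i}\}_{i\le j}=\{\zeta'^{\pm i}\}_{i\le j}$. If $\zeta\ne1$, then $\zeta'=\zeta^{\pm a}$ with $1\le a\le j$, and considering $\zeta'^j$ gives $a=1$. Comparing coefficients gives $s=s'$ in all cases. So each eigenspace is spanned by some $\chi$ and $\bar\chi$. No eigenvector vanishes at both $u$ and $v$, and the link is minimal.

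\emph{Even and odd solutions.} The reflection $g\mapsto v-g$ exchanges $u$ and $v$. It splits solutions into even and odd ones, which satisfy
\[
(L(H)-\lambda I)x=(y\mp x_u)(e_u\pm e_v).
\]
Their ratios $\rho_\pm=y/x_u\in\overline{\mathbb R}$ are thus
\begin{equation}\label{rho}
\rho_\pm=\frac1{\gamma_\pm}\pm1,\qquad
\gamma_\pm=\frac1{2p}\sum_\chi\frac{1\pm\operatorname{Re}\chi(v)}{\lambda_\chi-\lambda},
\end{equation}
where terms with zero numerator are omitted. The link is transparent exactly when $\rho_+\ne\rho_-$. In that case
\begin{equation}\label{Trho}
T=\frac1{\rho_--\rho_+}\begin{bmatrix}2\rho_+\rho_-&-\rho_+-\rho_-\\ \rho_++\rho_-&-2\end{bmatrix},
\end{equation}
read as a limit when one ratio is infinite.

\emph{Convergence.} We use a device in the spirit of Skolem's method for linear recurrences. Add the number $2\omega$ of $U_p$ to $\Lambda$. For fixed $\lambda$ and $s$, the summand in (\ref{rho}) is a rational function of $\zeta$ that is finite at $0$ and $\infty$. It is a combination of $1$ and terms $(\alpha-\zeta)^{-e}$, with $\alpha\ne0$ algebraic. Choose a non-archimedean absolute value for which all these finitely many $\alpha$ are units. By Dirichlet's theorem, choose primes $p\equiv1\pmod{m!}$ with $m\to\infty$. Then $p\to1$ and $\alpha^p\to\alpha$ in this absolute value.

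Consequently, each Taylor coefficient of $\Phi(z)=(z^p-1)/(z-1)$ at $\alpha$ tends to the corresponding coefficient of the constant function $1$. The sum $\sum_{\zeta\ne1}(\alpha-\zeta)^{-e}$ is a fixed multiple of the $(e-1)$st derivative of $\Phi'/\Phi$ at $\alpha$, so it tends to zero. So does $\sum_{\zeta\ne1}1=p-1$. Only the terms with $\zeta=1$ survive in the limit. For $c_1=1$, they give
\begin{equation}\label{limit}
\rho_+\to1-\lambda,\qquad \rho_-\to2\omega-1-\lambda,
\end{equation}
and these limits differ because $\omega\ge2$. For $k=3$ and $c_1=0$, they give $\rho_-\to\infty$ and $\rho_+\to\theta/2$, where $t=3-\lambda$ and $\theta=t-1/(t-2)$. These limits differ when $\lambda\ne1$. Except at $(k,\lambda)=(3,1)$, this proves convergence, and transparency once finitely many primes are discarded.

\emph{Density.} If $k\ge4$, the limits $U,V$ have the same $\rho_+$ and different $\rho_-$. So $U^{-1}V$ is a nontrivial unipotent matrix fixing $(1,1-\lambda)^T$. For $\lambda=2$ it lies in $\mathcal N$. For $\lambda\ne0,2$, the matrix $U$ maps this vector to the nonparallel vector $(1-\lambda,1)^T$. The group then contains two unipotents with different fixed lines, and (F2) applies to them.

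If $k=3$ and $\lambda\ne1$, then
\[
U=\frac12\begin{bmatrix}t^2-4&-t\\t&-1\end{bmatrix},\qquad
V=\begin{bmatrix}\theta&-1\\1&0\end{bmatrix}.
\]
A common eigenvector requires $t\theta=t^2-3$, that is, $\lambda=0$. If $\tr V=0$, then $t=1\pm\sqrt2$, so $\tr U\ne0$ and $\tr UV=-t\ne0$. If $\tr U=0$, then $t^2=5$ and $\tr UV=-(t-1)^2/(2t-4)\ne0$. Again (F2) applies.

Finally, let $k=3$ and $\lambda=1$. Since $p\equiv1\pmod 6$, the average of $(1-\zeta-\zeta^{-1})^{-1}$ over all $\zeta$ is $-1$. The average of $(3\pm(\zeta+\zeta^{-1}))^{-1}$ is
\[
\gamma=\frac1{\sqrt5}\,\frac{1\mp z^p}{1\pm z^p},\qquad z=\frac{3-\sqrt5}2,
\]
with the upper signs for $U_p$ and the lower signs for $V_p$. With $r=4/(1-\gamma)$, formula (\ref{rho}) gives $\rho_+=1-r/5$ and $\rho_-=r-1$. In the usual absolute value, $r\to5+\sqrt5$. So for large $p$ both links are transparent and both traces are nonzero. By (\ref{Trho}), the eigenvectors are $(\xi,1)^T$ with $\xi^2-(3-r/2)\xi+1=0$. The two values of $r$ differ, so (F2) proves (c).

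\emph{Powers.} At an opaque point of $U_p$, we have $\rho_+=\rho_-$. The data between two consecutive copies lie on both the left line and the right line. They can be nonzero only if the common ratio is $\pm1$. By (\ref{rho}), this forces $\lambda=\lambda_\chi$ for some $\chi$. Since $U_p$ is transparent at $0$ and $2\omega$, we have $\zeta\ne1$. But then both $\gamma_\pm$ are infinite, so $\rho_+=1\ne-1=\rho_-$. Thus these data vanish, and all powers are minimal. \carre

Put $\Gamma_\lambda=\SL(\mathbb C)$, except that $\Gamma_2=\mathcal N$ when $k\ge4$. The next lemma shows that, at finitely many frequencies, links can be chosen as if their transfer matrices were free parameters.

\begin{lem}\label{generic}
Let $\Lambda$ be a test set and $J\ge1$. For each $\lambda\in\Lambda$, let $P_\lambda$ be a polynomial that is not identically zero on $\Gamma_\lambda^J$. Then there are minimal links $Y_1,\dots,Y_J$ of equal size, transparent on $\Lambda$, with
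\[
P_\lambda(T_{Y_1}(\lambda),\dots,T_{Y_J}(\lambda))\ne0\quad\text{for all }\lambda\in\Lambda.
\]
\end{lem}

\emph{Proof:} For a test set $\Lambda'\supseteq\Lambda$, consider all $J$-tuples of minimal links of equal size that are transparent on $\Lambda'$. Let $\Sigma(\Lambda')$ be the set of their arrays $(T_{Y_i}(\lambda))_{i\le J,\lambda\in\Lambda}$. It is nonempty by Lemma~\ref{cells}. Its closure decreases as $\Lambda'$ grows, so it equals a fixed set $\mathcal G$ for all $\Lambda'$ containing some $\Lambda_0$.

Take a tuple defining a point of $\Sigma(\Lambda_0)$, and add its opaque points to $\Lambda_0$ to form $\Lambda'$. Concatenating it with any tuple for $\Sigma(\Lambda')$ gives a tuple for $\Sigma(\Lambda_0)$. Taking closures yields $\mathcal G\mathcal G\subseteq\mathcal G$, so $\mathcal G$ is a group by (F1).

The projection of $\mathcal G$ at $\lambda$ is closed and defined over $\mathbb Q(\lambda)$. By Lemma~\ref{cells} applied to $\Lambda_0$, it contains $\{U,V\}^J$, where $U,V$ is the pair in (b) or (c). Thus it contains the element with $U^{-1}V$ in any one coordinate and $I$ elsewhere. If $\Gamma_\lambda=\mathcal N$, it therefore contains $\mathcal N^J$. Otherwise it also contains the diagonal copy of $\SL(\mathbb C)$. Since $U^{-1}V$ is not central, its conjugates then generate each factor.

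By (F1), the projection of the identity component of $\mathcal G$ contains $\Gamma_\lambda^J$. This component is irreducible, so $\prod_\lambda P_\lambda$ does not vanish identically on $\mathcal G$. It is therefore nonzero at some point of $\Sigma(\Lambda_0)$. \carre

\subsection{Controllable Caps}

A \emph{cap of degree $j$} is a graph $X$ with $j$ marked nodes of degree $k-1$, at least one in each component, all other nodes having degree $k$. It is \emph{attached} at an outside node $r$ by joining $r$ to the marked nodes. With $b$ the indicator vector of the marked nodes, its \emph{impedance} is
\[
h_X(\lambda)=b^T(M_X-\lambda I)^{-1}b.
\]
Note that $h_X(0)=j$. The cap is \emph{controllable} if $(M_X,b)$ is, and then the poles of $h_X$ are exactly the eigenvalues of $M_X$.

Suppose that $x$ satisfies the eigenvalue equation at the nodes of an attached controllable cap. Then the \emph{flux} $\varphi=b^Tx|_X$ obeys
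\begin{equation}\label{flux}
\varphi=h_X(\lambda)x_r,\qquad x_r=\varphi=0\ \Rightarrow\ x|_X=0.
\end{equation}
At a pole, the first relation means $x_r=0$. It follows that a disjoint union of controllable caps with pairwise disjoint sets of poles is controllable. Its impedance is the sum of theirs.

\begin{lem}\label{caps}
Let $j,J\ge1$, with $j$ even if $k$ is even. Let $\Lambda$ be a test set, and forbid finitely many real values at each $\lambda\in\Lambda$. Then there are $J$ controllable caps of degree $j$ and equal size whose impedances at each $\lambda\in\Lambda$ are finite, pairwise distinct, and not forbidden.
\end{lem}

\emph{Proof:} We first treat $j=2$, by marking the two ends of a minimal link. Where its transfer matrix has $T_{11}\ne0$, the number $\lambda$ is not an eigenvalue of the cap, and
\begin{equation}\label{petal}
h=(2+T_{21}-T_{12})/T_{11}.
\end{equation}
This function is nonconstant on $\mathcal N$, where it equals $2(1-z)/(1+z)$. Hence the required properties at $\lambda$ follow from an inequality $P_\lambda(T_1,\dots,T_J)\ne0$, where $P_\lambda$ is divisible by each $(T_i)_{11}$ and is not identically zero on $\Gamma_\lambda^J$.

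Put $e=(1,0)^T$ and $e'=(0,-1)^T$. By minimality, controllability of the cap fails at $\lambda$ exactly when some solution has left data $e$ and right data $e'$. Our caps will be $Y_iZ^m$, where $Z$, the $Y_i$, and $m$ are chosen in this order.

\emph{Choice of $Z$.} Add $-1$ and $2$ to $\Lambda$, and take $U_p$ from Lemma~\ref{cells}. Let $Z$ be a power of $U_p$ for which the group generated by $T_Z(2)$ has connected closure. Let $s_0\ge1$ be the degree of the rational function $(\tr T_Z)^2$, and let $N_0=N_0(Js_0)$ be as in Proposition~\ref{cover}.

Enlarge $\Lambda$, with no new forbidden values, by all nonzero transparent points of $Z$ of the following kinds: eigenvalues of $M_Z$, zeros of $(T_Z)_{12}$, and points where $T_Z$ has order at most $N_0$ in $\PSL(\mathbb R)$. By (\ref{transfer}), $\Lambda$ remains a test set. Define $Q_\lambda(w)=\det[w,T_Z(\lambda)w]$. This quadratic form is invariant under $T_Z(\lambda)$, and it is nonzero for $\lambda=-1$.

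\emph{Choice of the $Y_i$.} By Lemma~\ref{generic}, choose $Y_1,\dots,Y_J$, transparent on $\Lambda$ and at the opaque points of $Z$, such that:
\begin{enumerate}
\item[(i)] at each opaque point of $Z$, the vector $T_{Y_i}e$ is not on the line of left data of $Z$;
\item[(ii)] $Q_{-1}(T_{Y_i}(-1)e)\ne Q_{-1}(e')$;
\item[(iii)] for each $\lambda\in\Lambda$, every component of the closure of $\langle T_Z(\lambda)\rangle$ contains a matrix $W$ with $P_\lambda(WT_{Y_1},\dots,WT_{Y_J})\ne0$.
\end{enumerate}
In (iii) we fix one matrix $W$ per component in advance, taking $W=I$ at $\lambda=2$. All links $Y_iZ^m$ are minimal.

\emph{Choice of $m$.} Each closure in (iii) is either finite, or a union of curves in which the powers of $T_Z(\lambda)$ are distinct. So for all large $m$, the impedances have the required properties and no $\lambda\in\Lambda$ is an eigenvalue. By (i), there is no failure of controllability at an opaque point of $Z$. There is none at $0$ either.

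At any other point of failure, either $Y_i$ is opaque or $Q_\lambda(T_{Y_i}e)=Q_\lambda(e')$. By (ii), this confines $\lambda$ to a finite set independent of $m$. For such $\lambda$, failure requires that $T_Z^m$ map a line determined by $Y_i$ and $\lambda$ to $\mathbb Re'$. If this occurs for $m$ and $m'$, then $e'$ is an eigenvector of $T_Z^{m-m'}$. It is not an eigenvector of $T_Z$, because $(T_Z)_{12}\ne0$, so $T_Z^{m-m'}$ is scalar. Hence the pair $(\lambda,i)$ excludes at most one $m$ if $T_Z(\lambda)$ has infinite order. Otherwise it excludes at most one residue class modulo the projective order $N>N_0$.

Galois conjugates of $\lambda$ exclude the same $m$, since the caps have integer matrices. If the order is $N$, some conjugate of $\lambda$ solves $(\tr T_Z)^2=4\cos^2(\pi/N)$, and this equation has at most $s_0$ solutions. Thus each modulus occurs in at most $Js_0$ excluded classes. By Proposition~\ref{cover} and periodicity, arbitrarily large $m$ avoid all these classes. This settles $j=2$.

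For even $j$, take a union of $j/2$ caps of degree two. Choose each to have finite impedance on $\Lambda$ and at the poles of its predecessors, and let the last one range over $J$ choices. For odd $k$, a single marked node carrying a controllable cap $X$ of degree $k-1$ is a controllable cap of degree one. Its impedance $1/(k-\lambda-h_X)$ is injective in $h_X$, which settles $j=1$. Using it as the last member of a union settles all odd $j$. \carre

\subsection{Small Caps that Avoid Many Values}

Lemma~\ref{caps} gives no bound on size. We now combine a few fixed caps so as to avoid prescribed values at very many frequencies with few nodes.

\begin{lem}\label{family}
There are a constant $C$ and a test set $E$, depending only on $k$, with the following property. For each $N\ge2$, there are a set $E'\subseteq E$ and a nonempty family $\mathcal F$ of controllable caps of degree $k-2$, of a common size at most $C\log N$, such that:
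\begin{enumerate}
\item[(a)] at each $\lambda\in E'$, all members have the same impedance;
\item[(b)] given at most $N^2$ real points $\lambda\notin E'\cup\{0\}$ and one value $\beta_\lambda\in\overline{\mathbb R}$ at each, some member has $h(\lambda)\ne\beta_\lambda$ at all of them.
\end{enumerate}
\end{lem}

\emph{Proof:} Let $\sigma=1$ for even $k$ and $\sigma=0$ for odd $k$. By Lemma~\ref{caps}, fix a controllable cap $F'$ of degree $k-3-\sigma$, where degree zero means the empty cap. Let $F=F'$ if $\sigma=1$. If $\sigma=0$, let $F$ be the union of $F'$ and a controllable cap of degree one with different poles. Thus $F$ is controllable of degree $k-2-2\sigma$. Put $\eta=k-\lambda-h_F$.

\emph{One step.} Let $X$ and $Y$ be controllable caps of degrees $1+\sigma$ and $k-2$. Take two new adjacent nodes $q,r$. Attach $Y$ at $q$, and attach $F$ and $X$ at $r$. Mark $q$, and also $r$ if $\sigma=1$. The result is a cap of degree $1+\sigma$ with impedance $f(h_X)$, where
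\begin{equation}\label{step}
f(h)=g+\frac{(\sigma+g)^2}{\eta-g-h},\qquad g=\frac1{k-\lambda-h_Y}.
\end{equation}
Consider an eigenvector $x$ of the new cap with $x_q+\sigma x_r=0$. If $x_r=0$, then (\ref{flux}) shows that $h_F$ and $h_X$ have a common pole. If $x_r\ne0$, the equations at $q$ and $r$ give
\begin{equation}\label{trap}
g=-\sigma,\qquad h_X=\eta+\sigma.
\end{equation}
The new cap is controllable unless one of these events occurs.

\emph{Choice of two steps.} At $\lambda=0$ we have $g=1/2$ and $\eta=2+2\sigma$, so the following conditions concern test sets. By Lemma~\ref{caps}, choose $Y_1$ so that $g_1\notin\{-\sigma,\infty\}$ wherever $\eta\in\{-2\sigma,\infty\}$. Choose $Y_2$ so that $g_2\notin\{-\sigma,\infty\}$ at these points and wherever $g_1\in\{-\sigma,\infty\}$, and so that $g_2(-1)\ne g_1(-1)$. Choose an initial cap $X_0$ of degree $1+\sigma$ whose impedance is finite at the poles of $\eta$ and differs from $\eta+\sigma$ wherever $g_1$ or $g_2$ equals $-\sigma$.

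Starting from $X_0$, we apply the two steps in blocks of $\mu$ equal steps. We claim that for suitable, arbitrarily large $\mu$, every sequence of blocks gives a controllable cap. At a pole of $\eta$, each step produces the finite value $g_i$, so no common pole arises.

Now suppose $g_1(\lambda)=-\sigma$. Then $f_2$ is a bijection of $\overline{\mathbb R}$. Unless (\ref{trap}) occurs, a step of type 1 produces the value $-\sigma\ne\eta+\sigma$. By induction, the value entering a step of type 1 is $f_2^m(h)$, where $\mu$ divides $m\ge0$ and $h\in\{-\sigma,h_{X_0}(\lambda)\}$. If $h$ has a finite orbit under $f_2$, let $\mu$ be a multiple of its period. Otherwise $f_2^m(h)=\eta+\sigma$ for at most one $m>0$, and we let $\mu$ exceed it. Treat the points with $g_2=-\sigma$ in the same way. These finitely many conditions rule out (\ref{trap}) and prove the claim.

Adjoining $F'$ to any of these caps gives a controllable cap of degree $k-2$, because the poles of $h_{F'}$ are poles of $\eta$.

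\emph{The set $E$.} The fixed points of (\ref{step}) solve
\[
h^2-\eta h+\sigma+g(\eta+2\sigma)=0.
\]
For a sufficiently negative $\lambda_0$, both $f_1$ and $f_2$ are therefore hyperbolic. They have no common fixed point, since $g_1(\lambda_0)\ne g_2(\lambda_0)$. By (F3), we may take $\mu$ so large that $a=f_1^\mu$ and $b=f_2^\mu$ generate a free group of rank two at $\lambda_0$.

Call $aa,ab,ba,bb$ the four \emph{letters}. At $\lambda_0$, the quotients $w^{-1}w'$ of letters generate a nonabelian free group. So some commutator of two commutators of words in these quotients is nontrivial at $\lambda_0$. Its matrix depends rationally on $\lambda$, so it is trivial at only finitely many points, all algebraic. Let $E$ consist of the nonzero real points where it is trivial, where $\eta=\infty$, or where some $g_i\in\{-\sigma,\infty\}$. For $\lambda\notin E\cup\{0\}$, the letters lie in $\PSL(\mathbb R)$, and by (F3) their quotients generate a group that is not virtually solvable.

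\emph{Random words.} We use the standard passage from uniform freeness to a spectral gap; compare \cite{bg}. For such a $\lambda$, let $P$ be the average of the four letters acting on $\ell^2(\overline{\mathbb R})$, with counting measure. For a unit vector $\xi$,
\[
\|P\xi\|^2=1-\frac1{32}\sum_{w,w'}\|w^{-1}w'\xi-\xi\|^2.
\]
By Proposition~\ref{tits}, two products of at most $N_1$ quotients generate a free group. Its point stabilizers are solvable, hence cyclic. By Proposition~\ref{kesten}, one of the two products moves $\xi$ by at least $(2-\sqrt3)^{1/2}$. Some quotient then moves $\xi$ by at least $1/N_1$ of this amount. Thus $\|P\|\le\kappa<1$ for an absolute constant $\kappa$. Consequently, a uniformly random word of $t$ letters produces any specified impedance at $\lambda$ with probability at most $\kappa^t$.

\emph{The family.} The $4^t$ words give caps of at most $2t+1$ sizes. Keep the words of the most frequent size, and put $\nu=2|E|+2$. As long as some unused $\lambda\in E$ has an impedance value shared by more than a fraction $1/\nu$ of the current words, keep only those words and put $\lambda$ in $E'$. The remaining words define $\mathcal F$, and (a) holds. In (b), a random remaining word fails with probability at most
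\[
|E|/\nu+N^2(2t+1)\nu^{|E|}\kappa^t.
\]
This is less than one for a suitable $t=O(\log N)$. \carre

\section{Controllability from a Single Node}

We now use caps to do the work of control nodes. Fix $k\ge3$ and $N\ge2$, and take $E,E',\mathcal F$ from Lemma~\ref{family}. By Lemma~\ref{caps}, fix a family $\mathcal F'$ of $|E|+1$ controllable caps of degree $k-2$ and equal size, whose impedances are finite and pairwise distinct at each point of $E$. The family $\mathcal F'$ depends only on $k$.

\emph{Procedure 1:} Let $R$ be a set of edges of a graph $G_0$. For each $ss'\in R$, delete the edge, add two nodes $q,q'$, and add the edges $sq$ and $s'q'$. Join $q$ to $q'$ by $k-1$ paths with seven inner nodes each. Assign the inner nodes of the first path the types
\[
(2,1,1,2,2,1,1)
\]
in order from $q$, and use the reverse order on the other paths. Call the resulting graph $G'$. Finally, attach a cap from $\mathcal F$ at each node of type 1 and a cap from $\mathcal F'$ at each node of type 2.

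The old nodes keep their degrees, and all new nodes have degree $k$. The number $c=c(k,N)$ of new nodes per edge does not depend on which caps are chosen. Moreover, $ck$ is even, and $c\le C_k\log N$ with $C_k$ depending only on $k$.

\begin{theo}\label{insert}
Let $G_0$ be a connected graph of size $n_0$. Let $R$ be a set of edges whose endpoints control $G_0$, and suppose that $n_0+c|R|\le N$. Then the caps in Procedure 1 can be chosen so that the resulting graph is controllable from each single node of $G_0$.
\end{theo}

\emph{Proof:} Let $M$ be the block of the final Laplacian on the nodes of $G'$. It does not depend on the caps. We will use the following observation twice.

$(*)$ Suppose that $x$ vanishes on all the new paths, including their ends $q,q'$, and that $(M-\lambda I)x$ vanishes at these ends and on $G_0$. Then $x=0$. Indeed, the equations at $q,q'$ give $x_s=x_{s'}=0$. Hence $x|_{G_0}$ lies in the kernel of $L(G_0)-\lambda I$ and vanishes on a controlling set.

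\emph{Caps of type 2.} We choose these so that no $\lambda\in E'$ is an eigenvalue of the final graph. At such a point, all caps in $\mathcal F$ have the same impedance $h^*$. If $h^*$ is finite, form $K_\lambda$ from $M-\lambda I$ by subtracting $h^*$ from the diagonal at the nodes of type 1. If $h^*=\infty$, delete their rows and columns instead. By (\ref{flux}), it suffices to arrange that
\begin{equation}\label{det}
\det\Big(K_\lambda-\sum_{v\text{ of type }2}h_v(\lambda)e_ve_v^T\Big)\ne0,
\end{equation}
where $h_v$ is the impedance of the cap at $v$.

Suppose that $K_\lambda x=0$ and that $x$ vanishes at the nodes of type 2. If $h^*$ is finite, zeros propagate along each path from its adjacent pair of type 2. If $h^*=\infty$, extend $x$ by zero to the deleted nodes. Then $x$ vanishes at all inner nodes, and the equations at the type 2 neighbors of $q$ and $q'$ give $x_q=x_{q'}=0$. In both cases, $(*)$ gives $x=0$.

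Since $K_\lambda$ is real symmetric, it follows that the determinant in (\ref{det}) is nonzero when every $h_v(\lambda)$ is replaced by $\sqrt{-1}$. It is thus a nonzero polynomial, affine in each variable. Choose the caps one at a time. For each $\lambda\in E'$, at most one member of $\mathcal F'$ makes the remaining polynomial identically zero. As $|\mathcal F'|>|E'|$, we obtain (\ref{det}) for all $\lambda\in E'$.

\emph{Caps of type 1.} List the nodes of type 1 as $v_1,\dots,v_m$. Let $M_j$ be the block of the final Laplacian on $G'$, the caps of type 2, and the caps at $v_1,\dots,v_j$. We maintain the following property.

$(P_j)$ If $\lambda\notin E'\cup\{0\}$ and $w$ is a node of $G_0$, then no $\lambda$-eigenvector of $M_j$ vanishes on $\{w,v_{j+1},\dots,v_m\}$.

For $j=0$, each adjacent pair of type 1 forces zeros at its two neighbors. This accounts for all nodes of the paths, including $q$ and $q'$. By $(*)$, the vector vanishes on $G'$. The fluxes of the type 2 caps are then zero, and (\ref{flux}) proves $(P_0)$.

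Assume $(P_{j-1})$, put $v=v_j$, and consider the solutions of
\begin{equation}\label{port}
(M_{j-1}-\lambda I)x=\varphi e_v.
\end{equation}
If such an $x\ne0$ vanishes at a node $w$ of $G_0$, then $\lambda$ is an eigenvalue of $M_{j-1}$ or a zero of the $(w,v)$ entry of its resolvent. This entry is positive for $\lambda<0$, so it has at most $N-1$ zeros. Over all $w$, at most $N^2$ values of $\lambda$ can occur, and they are known before the cap at $v$ is chosen.

By symmetry, any two solutions of (\ref{port}) at the same $\lambda$ satisfy $\varphi\tilde x_v=\tilde\varphi x_v$. So all nonzero pairs $(x_v,\varphi)$ have one ratio $\beta_\lambda=\varphi/x_v\in\overline{\mathbb R}$. By Lemma~\ref{family}(b), choose the cap at $v$ so that $h(\lambda)\ne\beta_\lambda$ at each of the above points outside $E'\cup\{0\}$.

A vector violating $(P_j)$ restricts to a solution of (\ref{port}), where $\varphi$ is the flux of this cap. By (\ref{flux}) and the choice of the cap, $x_v=\varphi=0$. The vector then vanishes on the cap, and by $(P_{j-1})$ it vanishes everywhere else. This proves $(P_j)$.

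Now $M_m$ is the final Laplacian. Property $(P_m)$ and (\ref{det}) cover all $\lambda\ne0$. The final graph is connected, so its eigenvectors for $\lambda=0$ are constant and vanish nowhere. \carre

Combining Theorems~\ref{formula} and~\ref{insert} gives the main result.

\begin{theo}\label{main}
Fix $D$ and $\varepsilon>0$, and let $n$ be sufficiently large. Let $d$ be a $D$-sparse sequence of length $n$ with at least $\varepsilon n$ entries of value three or more, and suppose that $\delta(d)\le-n^{3/4}$. Then $d$ is graphic and
\[
\ell_{\min}(d)=1.
\]
Moreover, some realization is controllable from each single one of its nodes, with $O(n^{2/3}\log n)$ exceptions. Both assumptions on the $D$-sparse sequence $d$ hold if $\delta(d)\le-\varepsilon n$.
\end{theo}

\emph{Proof:} At most $\varepsilon n/2$ entries exceed $2D/\varepsilon$. So some $k$ with $3\le k\le2D/\varepsilon$ occurs at least $\varepsilon^2n/(4D)$ times. Put $c=c(k,n)$ and $r=\lceil C'n^{2/3}\rceil$, where $C'$ is a large constant depending only on $D$. Since $rc=O(n^{2/3}\log n)$, we can remove $rc$ entries equal to $k$. The remaining sequence $d'$ is $2D$-sparse, and by (\ref{delta}),
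\[
\delta(d')\le\delta(d)+rck\le0.
\]
Hence $d'$ is graphic. By Theorem~\ref{formula}(a), it has a realization with a controlling set of size $O(n^{2/3})$.

Each component of this realization contains a control node and a cycle. Take edges $ab$ and $a'b'$ on cycles in different components, and replace them by $aa'$ and $bb'$. This merges the two components and preserves the degrees. Adding the four endpoints to the controlling set preserves controllability, because the two Laplacians agree on vectors that vanish there. Repeating this step gives a connected realization $G_0$ of $d'$ with a controlling set of size at most $r$, provided $C'$ is large enough.

Choose exactly $r$ edges of $G_0$ whose endpoints include this set. Theorem~\ref{insert} with $N=n$ restores the $rc$ nodes of degree $k$. It gives a realization of $d$ that is controllable from each of the $n-rc$ old nodes.

For the last assertion, take $K=\{1\}$ in (\ref{delta}). This shows that at least $-\delta(d)$ entries are three or more. \carre

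\begin{corr}
Fix $D$. For large $n$, every $D$-sparse sequence with $3\le d_i\le\sqrt n$ has a realization that is controllable from one node. In particular, for fixed $k\ge3$ and all large $n$ with $kn$ even, some $k$-regular graph of size $n$ is controllable from one node, and hence has $n$ distinct eigenvalues.
\end{corr}

\emph{Proof:} By (\ref{delta}), $\delta(d)\le\max_j j(\sqrt n+2-j)-n$. This is at most $-n/2$ for large $n$, so Theorem~\ref{main} applies. \carre

As an example of the transition, fix $0<\alpha<3$. Let $\lfloor n^{1/4}\rfloor$ hubs share a total degree of $\alpha n+O(1)$ as equally as possible. Give all other nodes degree three, and arrange that the sum is even. For large $n$ this sequence is graphic, and $\delta=(\alpha-1)n+o(n)$. If $\alpha<1$, one control node suffices by Theorem~\ref{main}. If $\alpha>1$, the best wiring needs $(\alpha-1)n/2+o(n)$ control nodes by Theorem~\ref{formula}.

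\section{Conclusion}

We have studied Laplacian controllability over all realizations of a degree sequence with minimum degree at least two and bounded average degree. When the maximum degree is $o(n)$, the least number of control nodes is $\delta^+/2+o(n)$. When $\delta\le-\varepsilon n$ and $n$ is large, it is exactly one. Repeated degrees, which determine the answer for threshold graphs, are thus harmless once the sequence leaves enough freedom of wiring. We have not estimated how large $n$ must be. Sequences with leaves or growing average degree, and the exact value near $\delta=0$, remain open.

\end{document}
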